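# On the Uniform Convergence of Local Time and Density Estimators for Ergodic Diffusions along Moving Levels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the local time of a stationary ergodic diffusion with locally Lipschitz coefficients along curves $s\mapsto f(s/t)$ in a fixed compact interval. Under the finite variance condition that gives the rate $t^{-1/2}$ at fixed levels, the uniform error over all 1-Lipschitz $f$ has exact order $t^{-1/2}(\log t)^{3/4}$. Without that condition, we show that an estimator with a compactly supported Lipschitz kernel and bandwidth $h_t\to0$ is consistent in probability, uniformly over monotone $f$, if and only if $\log(1/h_t)=o(t^{2/3})$.

*Mathematics Subject Classification:* 60J55, 60J60, 60J80, 62G07.
*Keywords and Phrases:* Ergodic diffusions, local time on curves, density estimation, lower bounds.

## 1 Introduction

Let $X$ be a stationary ergodic diffusion on the line, with locally Lipschitz coefficients and invariant density $\pi$. Van Zanten (1999) showed, under moment conditions, that the normalized local time converges to $\pi$ uniformly over a compact set of levels. He deduced that kernel estimators are uniformly consistent for all bandwidths $h_t\downarrow0$, however small. We ask how far this uniformity extends when the level may move during the observation period.

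For $f:[0,1]\to[-A,A]$ and a compactly supported Lipschitz probability density $K$, put

$$\hat\pi_t[f]=\frac1{th_t}\int_0^tK\Big(\frac{X_s-f(s/t)}{h_t}\Big)ds,\qquad \pi[f]=\int_0^1\pi(f(u))\,du. \tag{1}$$

Let $\pi_t[f]$ be the corresponding normalized local time. Constant functions give back the usual estimators. In general, (1) is a kernel estimator computed from detrended data, and uniformity in $f$ allows the trend to be fitted to the same data.

We obtain matching upper and lower bounds for two classes of curves. Over 1-Lipschitz curves, $\pi_t[f]$ converges uniformly in probability and every bandwidth $h_t\to0$ still works. However, under the finite variance condition (3), the error of $\pi_t[f]$ has exact order

$$t^{-1/2}(\log t)^{3/4}$$

(see theorem 5.1). So the weak convergence that holds at fixed levels does not extend to these curves. Over monotone curves, consistency itself can fail. The estimator (1) is uniformly consistent in probability if and only if

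$$\log(1/h_t)=o(t^{2/3})$$

(see theorem 6.1). The same threshold applies to the logarithm of the number of steps of a monotone step function (see theorem 5.2).

For fixed levels, Van der Vaart and Van Zanten (2005) proved that (3) is necessary and sufficient for a uniform central limit theorem on compact intervals. Aeckerle-Willems and Strauch (2021) gave concentration inequalities. Bass and Burdzy (2001, 2023) proved that Brownian local time on a fixed time interval is bounded over Hölder curves of order greater than $1/2$, and unbounded for orders less than $1/2$. We use their idea of counting the rectangles met by both graphs in lemma 3.1. Monotone curves are related to increasing subsequences of a random walk. For the simple walk of length $n$, Angel, Balka and Peres (2017) placed the expected length of the longest weakly increasing one between $c\sqrt n\log n$ and $n^{1/2+o(1)}$. These results do not give the ergodic rate or the threshold above.

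The exponent $3/4$ is known from matching problems for independent uniform points; see Shor (1986), Leighton and Shor (1989) and Talagrand (1994). We borrow two ideas from that work. For upper bounds, the changes of slope at different scales are square summable. For lower bounds, the slope can perform a random walk across scales.

The new difficulty concerns monotone curves. The threshold is decided at exponentially small scales, where the space-time occupation measure is far from uniform. The Ray–Knight theorem restores independence, but in its coordinates the class of admissible curves depends on the noise. Lemmas 3.3 and 4.1 deal with this dependence.

Section 2 collects notation and facts about local time. Section 3 proves the upper bounds, and section 4 constructs curves that collect too much local time. Section 5 combines them into the main theorems, and section 6 treats kernel estimators.

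## 2 Setup and preliminaries

Let $b$ and $\sigma>0$ be locally Lipschitz, and consider

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{2}$$

Let $S$ be a scale function, so that $S'(x)$ is a positive multiple of $\exp(-2\int_0^xb/\sigma^2)$. We assume that $S(\mathbb R)=\mathbb R$ and that $1/(\sigma^2S')$ is integrable. We normalize $S$ so that $\pi=1/(\sigma^2S')$ is a probability density, with distribution function $F$. The process $X$ is the stationary solution of (2). The condition

$$\int F^2(1-F)^2\,dS<\infty \tag{3}$$

is assumed only where stated.

Fix $A>0$, take $S(-A)=0$ and put $a=S(A)$. Positive constants $c,C$ may depend on $b,\sigma,A$ and other fixed parameters, but not on $t$. We write *w.h.p.* for "with probability tending to one as $t\to\infty$". For random $\Delta_t$, the notation $\Delta_t\asymp r_t$ means that $cr_t\le\Delta_t\le Cr_t$ w.h.p.

The process $Y=S(X)$ is a continuous local martingale. Let $\ell_s(y)$ be its jointly continuous occupation density with respect to $d\langle Y\rangle$, and let $\ell_I(y)$ be the increment over a time interval $I$. For nonnegative measurable $\phi$,

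$$\int_I\phi(X_s)\,ds=\int\phi(x)\ell_I(S(x))\pi(x)\,dx. \tag{4}$$

For $y<y'$ and $I=[r,s]$, Tanaka's formula gives

$$\ell_I(y')-\ell_I(y)=2\int_I1_{(y,y']}(Y)\,dY-2c_{y,y'}(Y_s)+2c_{y,y'}(Y_r), \tag{5}$$

where $c_{y,y'}(z)=(z-y)^+-(z-y')^+$. We also use the exponential inequality: for a continuous local martingale $M$ starting at zero and $\theta,x>0$,

$$\mathrm P\Big(\sup_{s\le t}|M_s|>\tfrac\theta2\langle M\rangle_t+\tfrac x\theta\Big)\le2e^{-x}. \tag{6}$$

In particular, $\mathrm P(\sup_{s\le t}|M_s|>\sqrt{2vx},\ \langle M\rangle_t\le v)\le2e^{-x}$. See Revuz and Yor (1999) for these facts, the Ray–Knight theorem and excursion theory.

Let $\chi$ be smooth and nondecreasing, equal to the identity on $[-2,a+2]$, with compactly supported derivative. Let $O_I$ be the oscillation of $\chi(Y)$ on $I$. Put $\varphi(r)=\sqrt{r\log(e+1/r)}$ and

$$\ell_I^*=\sup_{-1\le y\le a+1}\ell_I(y),\qquad H_I=\sup_{I'\subset I}\ \sup_{0\le y<y'\le a}\frac{|\ell_{I'}(y')-\ell_{I'}(y)|}{\varphi(y'-y)},$$

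where $I'$ ranges over intervals.

**Lemma 2.1.** *Let $v=|I|^{1/2}+|I|$. For every $p\ge1$,*

$$\|\ell_I^*\|_p+\|O_I\|_p\le C_pv,\qquad \|H_I\|_p\le C_p\sqrt v.$$

*Proof.* For a continuous semimartingale $M+V$, Barlow and Yor (1982) bound the $L^p$ norm of the supremum of local time by $C_p\|\langle M\rangle^{1/2}+\int|dV|\|_p$. The Itô process $\chi(Y)$ has bounded coefficients. Their inequality and the Burkholder–Davis–Gundy inequality therefore give the first bound.

Let $z\ge1$. On $\{\ell_I^*\le zv\}$, the integral in (5) has quadratic variation at most $zv(y'-y)$. Apply (6), with $x=z(k+1)$, to each dyadic subinterval of $[0,a]$ of length $a2^{-k}$. Outside a further event of probability $Ce^{-z}$, all these integrals are bounded by $Cz\sqrt{v2^{-k}(k+1)}$, uniformly over $I'\subset I$. The boundary terms in (5) contribute at most $2\sqrt{(y'-y)O_I}$.

Decompose an arbitrary interval of levels into dyadic intervals, with at most two of each length. This gives $H_I\le C(z\sqrt v+\sqrt{O_I})$ on the same event. Since $\mathrm P(\ell_I^*>zv)$ decays faster than every power of $z$, the second bound follows. □

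The error at fixed levels is measured by

$$R_t=\sup_{s\le t}\ \sup_{0\le y\le a}|\ell_s(y)-s|.$$

**Lemma 2.2.** *We have $R_t=o_{\mathrm P}(t)$. Under (3), $R_t=O_{\mathrm P}(\sqrt t)$.*

*Proof.* Since $H_{[0,t]}=O_{\mathrm P}(\sqrt t)$, it suffices to consider $y=0$. After the first visit to $0$, the inverse local time there is a subordinator. By (4) and the Ray–Knight theorem, its value at $r$ has mean $r$ and variance $4r\int(F-1_{[-A,\infty)})^2dS$. The claims follow from the law of large numbers and Kolmogorov's maximal inequality. □

All step functions below are right-continuous and have finitely many steps. If $g=y_i$ on the intervals $I_i=[s_i,s_{i+1})$ of a partition of $[0,t]$, put

$$\Lambda_I(g)=\sum_i\ell_{I\cap I_i}(y_i),\qquad \Lambda_s=\Lambda_{[0,s]},\qquad \mathcal E(g)=\max_i|\Lambda_{s_i}(g)-s_i|.$$

The maximum includes the endpoint $t$. To a step function $f$ on $[0,1]$ we associate $g(s)=S(f(s/t))$. With $x_i=S^{-1}(y_i)$, define

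$$\pi_t[f]=\frac1t\sum_i\pi(x_i)\ell_{I_i}(y_i).$$

For constant $f$ this is the usual local time estimator.

**Lemma 2.3.** *Let $f$ be a step function with values in $[-A,A]$ and total variation at most $2A+1$. Then*

$$t|\pi_t[f]-\pi[f]|\le C\mathcal E(g).$$

*For some $i$, the stopped function $f^i=f(\cdot\wedge s_i/t)$ satisfies*

$$t|\pi_t[f^i]-\pi[f^i]|\ge c\,\mathcal E(g)-CR_t.$$

*Proof.* Put $z_i=\ell_{I_i}(y_i)-|I_i|$. The sequences $\pi(x_i)$ and $1/\pi(x_i)$ have bounded size and variation. By summation by parts, the largest absolute partial sums of $z_i$ and of $\pi(x_i)z_i$ are comparable. The full sum of the latter is $t(\pi_t[f]-\pi[f])$. The sum up to time $s_i$ differs from $t(\pi_t[f^i]-\pi[f^i])$ by at most $CR_t$. □

Finally, we need the Ray–Knight theorem in the form of a flow of subordinators; compare Bertoin and Le Gall (2000). For $\varepsilon>0$ and $j\ge0$, put

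$$U_j(s)=\frac{\ell_s(j\varepsilon)}{2\varepsilon},\qquad \tau_j(v)=\inf\{s:U_j(s)>v\},$$

$$e_j=U_{j+1}(\tau_j(0)),\qquad \Phi_j(v)=U_{j+1}(\tau_j(v))-e_j.$$

**Lemma 2.4.** *For any initial law, the $\Phi_j$ are independent compound Poisson processes with unit rate and standard exponential jumps. We have $\mathrm P(e_j>x)\le e^{-x}$, and $e_j=0$ if $Y_0=0$. For every $s$,*

$$|U_{j+1}(s)-\Phi_j(U_j(s))|\le e_j+\text{the jump of $\Phi_j$ at }U_j(s). \tag{7}$$

*Proof.* These quantities are unchanged by a time change, so we may take $Y$ to be Brownian motion with a fixed starting point. Excursions from $j\varepsilon$ reach $(j+1)\varepsilon$ at rate $1/(2\varepsilon)$. From there, the local time collected before returning is exponential with mean $2\varepsilon$. This identifies the laws.

The processes $\Phi_i$ with $i<j$ are determined by the point process of downward excursions from $j\varepsilon$, together with the initial path if it lies below that level. Those with $i\ge j$ are determined by the upward excursions, together with the initial path if it lies above. Independence follows. For (7), note that $s$ lies between the left and right inverses of $U_j$ at $U_j(s)$. □

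Put $Z_j(v)=\Phi_j(v)-v$ for $v\ge0$ and $Z_j(v)=0$ for $v<0$. We call $Z_j$ the noise in column $j$, and $v$ the height. Then $\mathrm EZ_j(v)^2=2v$ for $v\ge0$, and

$$\mathrm E\,e^{\theta(Z_j(v)-Z_j(v'))}\le e^{2\theta^2|v-v'|},\qquad |\theta|\le\tfrac12. \tag{8}$$

## 3 Two maximal inequalities

### 3.1 Lipschitz curves

Let $\mathcal L$ be the class of 1-Lipschitz functions $[0,1]\to[-A,A]$. For $f\in\mathcal L$, let $f_k$ equal $f(j2^{-k})$ on $[j2^{-k},(j+1)2^{-k})$. In this subsection $t\ge2$, and $n$ is defined by $t\le2^n<2t$. The first lemma defines $\pi_t[f]$ simultaneously for all $f\in\mathcal L$.

**Lemma 3.1.** *Almost surely, $\pi_t[f_k]$ converges uniformly on $\mathcal L$ to a limit $\pi_t[f]$. Moreover,*

$$\mathrm E\sup_{f\in\mathcal L}|\pi_t[f]-\pi_t[f_n]|\le C\varphi(1/t).$$

*Proof.* Divide $[0,t]$ into $2^n$ equal blocks and fix one of them. Put $\eta=1/100$. Lemma 2.1 with large $p$ gives a variable $\Xi\ge1$, with all moments bounded by constants, such that

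$$\ell_I^*+O_I\le\Xi\delta^{1/2-\eta},\qquad H_I\le\Xi\delta^{1/4-\eta}$$

for every $k$ and every dyadic subinterval $I$ of generation $k$ of the block. Here $\delta=2^{-k}$, so $\delta/2<|I|\le\delta$.

Let $f\in\mathcal L$ and $g(s)=S(f(s/t))$. Call $I$ active if $Y(I)\cap g(I)\ne\emptyset$, and let $N_k$ count the active intervals of generation $k$. Ancestors of active intervals are active.

Fix an interval $J$ of generation $\lceil k/2\rceil$, and suppose that $\Xi\delta^{1/2-\eta}<1$. During all active intervals of generation $k$ in $J$, the process $Y$ stays in one subinterval of $[-1,a+1]$ of length at most $C\Xi\delta^{1/2-\eta}$. By (4), their total duration is at most $C\Xi^2\delta^{3/4-2\eta}$. If $\Xi\delta^{1/2-\eta}\ge1$, the same bound follows from $|J|\le\sqrt\delta$. Thus

$$N_k\le C\Xi^2\,2^{k(1/4+2\eta)}N_{\lceil k/2\rceil}.$$

Applying this twice, and then using $N_j\le2^j$, gives $N_k\le C\Xi^42^{k(5/8+3\eta)}$.

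Only active intervals contribute to $t(\pi_t[f_{n+k+1}]-\pi_t[f_{n+k}])$. Each contributes at most

$$C(H_I+\ell_I^*)\varphi(\delta/t)\le C\Xi\delta^{3/4-2\eta}\varphi(1/t).$$

The block therefore contributes at most $C\Xi^52^{-k/20}\varphi(1/t)$. Summing over $k$ and over the blocks proves both claims. □

For a class $\mathcal F$ we write

$$\Delta_t(\mathcal F)=\sup_{f\in\mathcal F}|\pi_t[f]-\pi[f]|.$$

**Theorem 3.2.** *W.h.p.,*

$$t\Delta_t(\mathcal L)\le C\big(R_t+\sqrt t(\log t)^{3/4}\big).$$

*Proof.* Put $m=2^n$ and $\tau=n^{-1/2}$, and let $I_0,\dots,I_{m-1}$ be the blocks. For $f\in\mathcal L$ let $\gamma=S\circ f$. For $0\le k\le n$, round the values $\gamma(j2^{-k})$ down to multiples of $\tau2^{-k}$, and let $\gamma^k$ be their linear interpolation. Set $\gamma^{-1}=0$ and $d_k=2^k\|\gamma^k-\gamma^{k-1}\|_{L^2}$.

Without rounding, successive differences are sums of tents whose derivatives are the orthogonal Haar layers of $\gamma'$. Hence

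$$\sum_kd_k^2\le C(1+n\tau^2)\le C,\qquad \sum_kd_k\le C\sqrt n. \tag{9}$$

At its $2^k+1$ nodes, $\gamma^k-\gamma^{k-1}$ takes values $\tau2^{-k}z_{k,j}$ with integer $z_{k,j}$. Put

$$x_k=\sum_{i\le k}\sum_j(1+|z_{i,j}|)\le C\sum_{i\le k}2^i(1+d_i/\tau).$$

Since $\sum_{z\in\mathbb Z}e^{-1-|z|}<1$, the sum of $e^{-x_k}$ over all possible chains $(\gamma^0,\dots,\gamma^k)$ is at most one.

Let $g^k=\gamma^k(j/m)$ on $I_j$, and $M^k_s=\int_0^s1\{0<Y_r\le g^k(r)\}\,dY_r$. Each block is covered by two unit intervals with integer endpoints. The ergodic theorem therefore gives $\sum_j(\ell_{I_j}^*)^2\le Cm$ w.h.p. On that event, by Cauchy–Schwarz,

$$\langle M^k-M^{k-1}\rangle_t\le\sum_j\ell_{I_j}^*|\gamma^k-\gamma^{k-1}|(j/m)\le Cm2^{-k}d_k.$$

Apply (6) to every chain, with $\theta=2^k/\sqrt{m\tau}$ and $x=x_k+n$. The total failure probability is at most $2(n+1)e^{-n}$. So w.h.p., for all $f$,

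$$\sup_{s\le t}|M_s^n|\le\sum_k\Big(C\sqrt{m/\tau}\,d_k+\sqrt{m\tau}\,2^{-k}(x_k+n)\Big)\le C\sqrt m\,n^{3/4},$$

where the last step uses (9).

Now sum (5) over the blocks. The function $c_{0,y}(z)$ is 1-Lipschitz in $y$, and $g^n$ has bounded variation. Summation by parts therefore bounds the sum of the boundary terms by $C$. This gives $\mathcal E(g^n)\le R_t+C\sqrt m\,n^{3/4}$.

Removing the rounding costs at most $\varphi(1/m)\sum_jH_{I_j}=O_{\mathrm P}(\sqrt{t\log t})$. Since $|\pi[f]-\pi[f_n]|\le C/t$, lemmas 2.3 and 3.1 finish the proof. □

### 3.2 Monotone curves

Let $m=2^n$, where now $n\ge1$ is arbitrary. For a nonnegative sequence $u=(u_0,\dots,u_m)$, put

$$M(u)=\sum_{j<m}Z_j(u_j),\qquad V(u)=u_0+\sum_{j<m}|u_{j+1}-\Phi_j(u_j)|.$$

Thus $V(u)$ measures how far $u$ departs from the flow.

**Lemma 3.3.** *There is an absolute constant $C_0\ge2$ with the following property. Suppose that $0<\kappa\le m$ and $\delta=C_0n^{3/4}\kappa^{-1/2}\le1/2$. Then, with probability at least $1-C/m$,*

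$$|M(u)|\le\delta\,(\kappa m+V(u))\qquad\text{for all }u\in[0,m^3]^{m+1}.$$

*Proof.* Put $q=\kappa/\sqrt n$, so that $q\ge16n$. Apply the maximal form of (8), with $\theta=\sqrt{n/q}$, on consecutive intervals of length $q$. With probability at least $1-C/m$,

$$|Z_j(v)-Z_j(v')|\le C\sqrt{qn}\qquad(j<m,\ 0\le v\le m^3,\ |v-v'|\le q). \tag{10}$$

Note also that $\sqrt{qn}\le\kappa$.

*Step 1: a countable family of predictable sequences.* Consider the binary tree of dyadic intervals $I\subset[0,m]$ with $|I|\ge1$. Write $I^*$ for the parent of $I$. A *labelled tree* $\mathcal T$ is a subtree containing the root, together with an affine function $p_I$ on each $I\in\mathcal T$ whose endpoint values lie in $q|I|\mathbb Z$.

Starting from the root, define on the integers of $I=[i,i']$

$$\Sigma_I=\sum_{J\supsetneq I}\xi_J,\qquad v_I=p_I+\Sigma_I,\qquad \xi_I(x)=\sum_{j=i}^{x-1}\big[Z_j(v_I(j))-Z_j(v_{I^*}(j))\big].$$

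Quantities indexed by the parent of the root are zero. Extend $\xi_I$ by constants on either side of $I$. For a fixed labelled tree, $v_I(j)$ depends only on $Z_0,\dots,Z_{j-1}$. Put

$$D_I=\max|\xi_I|,\qquad \alpha_I=\max_I|p_I-p_{I^*}|,\qquad \rho_I=\alpha_I+D_{I^*}.$$

Then $|v_I-v_{I^*}|\le\rho_I$ on $I$.

For $w\ge2$ let

$$\zeta_I=D_I/w-2w^{-2}\sum_{i\le j<i'}|v_I(j)-v_{I^*}(j)|.$$

By (8) and the maximal inequality for supermartingales, $\zeta_I$ exceeds $z$ with probability at most $2e^{-z}$, conditionally on the columns before $i$. So the conditional mean of $e^{\zeta_I/2}$ is at most $3$. Also, $\zeta_I$ depends only on the columns before $i'$. Taking the leaves of $\mathcal T$ from left to right, we get

$$\mathrm E\exp\Big(\tfrac12\sum_{I\text{ leaf}}\zeta_I\Big)\le3^{\#\mathcal T}.$$

There are at most $4^k$ subtrees with $k$ vertices. Given $p_{I^*}$, the label $p_I$ is specified by a point $z\in\mathbb Z^2$ with $|z|_\infty=\alpha_I/(q|I|)$, and $\sum_z(1+|z|_\infty)^{-3}<\infty$. A union bound now shows that, with probability at least $1-2e^{-n}$,

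$$\sum_{I\text{ leaf}}D_I\le\frac2w\sum_{I\text{ leaf}}|I|\rho_I+Cw\sum_{I\in\mathcal T}\log\Big(2+\frac{\alpha_I}{q|I|}\Big)+2w(n+\log w) \tag{11}$$

for all labelled trees and all $w\ge2$ that are powers of $\sqrt2$. The rest of the proof is deterministic, on the event that (10) and (11) hold.

*Step 2: approximating a given sequence.* Given $u$, label the full tree from the root downwards so that

$$|p_I-(u-\Sigma_I)|\le q|I|\quad\text{at both endpoints of }I.$$

Put $D=\sum_ID_I$ and $\Theta=\kappa m+V(u)+D$. By telescoping,

$$\sum_I\xi_I(x)=\sum_{j<x}Z_j\big(v_{[j,j+1]}(j)\big),$$

and $|v_{[j,j+1]}(j)-u_j|\le q$. Hence (10) gives

$$|M(u)|\le D+Cm\sqrt{qn}. \tag{12}$$

It also shows that $\Gamma=u-\sum_I\xi_I$ has total variation at most $V(u)+Cm\sqrt{qn}$.

Let $\bar\xi_I$ be $\xi_I$ with its restriction to $I$ replaced by the chord. Then $G=\Gamma+\sum_I\bar\xi_I$ has total variation at most $C\Theta$.

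For a dyadic interval $P$ with $|P|\ge2$, let $c_P(\cdot)$ be the value at the midpoint minus the average of the endpoint values. On $P$, the function $u-\Sigma_P$ equals $\Gamma+\sum_{J\subseteq P}\xi_J$ up to a constant. Therefore

$$c_P(u-\Sigma_P)=c_P(G)+c_P(\xi_P).$$

If $I$ is a child of $P$, then $\Sigma_I=\Sigma_P+\xi_P$. Comparing the two labels at the endpoints of $I$ gives

$$\rho_I\le|c_P(G)|+4D_P+2q|P|. \tag{13}$$

For the root, $\rho_I\le\max(u_0,u_m)+qm\le C\Theta$, by (12).

*Step 3: square summability across scales.* Define measures $\nu^\pm$ by giving $[j,j+1)$ the mass $(G(j+1)-G(j))^\pm+\kappa$. Put $\nu=\nu^++\nu^-$, which has total mass at most $C\Theta$.

Let $\lambda$ be either of $\nu^\pm$, and write its masses on the halves of $P$ as $(1\pm z_P)\lambda(P)/2$. Then

$$\sqrt{|P|\lambda(P)}-\sum_{I:I^*=P}\sqrt{|I|\lambda(I)}\ge\tfrac18z_P^2\sqrt{|P|\lambda(P)}.$$

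The left side telescopes, so $\sum_Pz_P^2\sqrt{|P|\lambda(P)}\le C\sqrt{m\Theta}$. Also $\sum_P\sqrt{|P|\lambda(P)}\le Cn\sqrt{m\Theta}$. Apply Cauchy–Schwarz to these two bounds, and use $\nu\ge\nu^\pm$, to get

$$\sum_P\sqrt{|P|/\nu(P)}\,|c_P(G)|\le C\sqrt{nm\Theta}\le C\Theta\sqrt{n/\kappa}. \tag{14}$$

*Step 4: summation.* Let $\nu_I=\nu(I^*)$, except that $\nu_I=\nu(I)$ at the root. Put

$$x_I=\frac{\nu_I}{\kappa|I|}\ge1,\qquad w_I=|I|\sqrt{qx_I}\ge4.$$

The weights decrease by a factor of at least $\sqrt2$ from parent to child. So the intervals with $w\le w_I<\sqrt2w$, if there are any, are the leaves of a subtree on which all weights are at least $w$. Apply (11) to this subtree and sum over $w$. With $\bar w$ the weight of the root,

$$D\le C\sum_I\frac{|I|\rho_I}{w_I}+C\sum_Iw_I\log\Big(2+\frac{\rho_I}{q|I|}\Big)+C\bar w(n+\log\bar w). \tag{15}$$

Put $\delta_0=n^{3/4}\kappa^{-1/2}$. We have

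$$|I|/w_I=n^{1/4}\sqrt{|I|/\nu_I}\le q^{-1/2}.$$

By (13) and (14), the first sum in (15) is at most

$$C\delta_0\Theta+Cq^{-1/2}(\Theta+nqm)\le C\delta_0\Theta.$$

For the second sum, use

$$\log\Big(2+\frac{\rho_I}{q|I|}\Big)\le1+\log x_I+\frac{|I|\rho_I}{w_I^2},\qquad w_I(1+\log x_I)\le\frac{2\sqrt q\,\nu_I}{\kappa}.$$

Since $\sum_I\nu_I\le Cn\Theta$ and $n\sqrt q/\kappa=\delta_0$, this sum is also at most $C\delta_0\Theta$. So is the last term of (15), because $\log\bar w\le Cn+\log x_I$ at the root.

We have shown that $D\le C\delta_0(\kappa m+V(u)+D)$, with $C$ independent of $C_0$. For large $C_0$, the term $D$ on the right can be absorbed. The lemma then follows from (12). □

Let $\mathcal M_N$ be the class of monotone step functions $[0,1]\to[-A,A]$ with at most $N$ steps.

**Theorem 3.4.** *For any positive integers $N=N_t$, w.h.p.*

$$t\Delta_t(\mathcal M_N)\le C\big(R_t+\sqrt t\,(\log Nt)^{3/4}+(\log Nt)^{3/2}\big).$$

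*Proof.* By considering $-X$, it suffices to treat nondecreasing functions. Choose $m=2^n$ with $(Nt)^3\le m<2(Nt)^3$, and put $\varepsilon=a/m$. Rounding $g$ down to multiples of $\varepsilon$ changes each $\Lambda_s(g)$ by at most $NH_{[0,t]}\varphi(\varepsilon)=o_{\mathrm P}(1)$.

So fix $s\le t$ and suppose that $g=j\varepsilon$ on $[s_j,s_{j+1})$, where $0=s_0\le\dots\le s_{m+1}=s$. Put

$$u_j=U_j(s_{j+1}),\qquad \lambda_j=U_j(s_{j+1})-U_j(s_j)\ge0.$$

Then $u_0=\lambda_0$, $2\varepsilon u_m=\ell_s(a)$ and $2\varepsilon\sum_j\lambda_j=\Lambda_s(g)$.

W.h.p., $\ell_t\le2t$ on $[0,a]$, and hence all $u_j\le m^3$. Also w.h.p., for all $j<m$, the variable $e_j$ and the jumps of $\Phi_j$ on $[0,m^3]$ are at most $4n$. By (7),

$$|u_{j+1}-\Phi_j(u_j)-\lambda_{j+1}|\le8n.$$

Summing over $j$ gives

$$|\Lambda_s(g)-\ell_s(a)|\le2\varepsilon|M(u)|+Cn,\qquad 2\varepsilon V(u)\le\Lambda_s(g)+Cn.$$

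Apply lemma 3.3 with $\kappa=t+4C_0^2n^{3/2}$. Simultaneously for all $g$ and $s$,

$$|\Lambda_s(g)-\ell_s(a)|\le\delta\,(2a\kappa+\Lambda_s(g))+Cn.$$

Since $\delta\le1/2$ and $\ell_s(a)\le2t$, the left side is at most $Cn^{3/4}\sqrt\kappa$. Now use $|\ell_s(a)-s|\le R_t$ and lemma 2.3. □

## 4 A lower bound

We use the following *branching property*. Suppose that $T_0=0$ and that each $T_{j+1}$ is a nonnegative function of $\Phi_j(T_j)$. Then the processes

$$Z_j'(v)=Z_j(T_j+v)-Z_j(T_j),\qquad v\ge0,$$

are independent copies of $Z_0$, independent of all the stopped processes $Z_j(\cdot\wedge T_j)$. This follows column by column from the independence of increments. We call $Z'$ the noise above $T$.

Fix an integer $p\ge1$ and a number $B\ge p^3$, and put $d=B/p\ge p^2$. A *rule* of length $l$, height $H$ and drift $\beta$ is a sequence $r_0,\dots,r_l$ that is a measurable function of $(Z_j(v):j<l,\ v\le H)$ and satisfies

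$$r_0=r_l=0,\qquad 0\le r_j\le H,\qquad |\beta+r_{j+1}-\Phi_j(r_j)|\le B.$$

Its *gain* is

$$\sum_{j<l}\big(r_{j+1}-\Phi_j(r_j)\big)=-\sum_{j<l}Z_j(r_j).$$

Write $\psi(\beta)=1-\beta^2/B^2$.

**Lemma 4.1.** *There are absolute constants $c_0,p_0>0$ such that the following holds for $p\ge p_0$. For all integers $0\le k\le p^2$ and $l\ge30^k$, and all $\beta\in d\mathbb Z\cap[-B,B]$, some rule of length $l$, height $30^kd$ and drift $\beta$ has expected gain at least*

$$c_0k\psi(\beta)\,l\sqrt d.$$

*Proof.* The zero sequence covers the cases $k=0$ and $|\beta|=B$. We pass from $k$ to $k+1$, with $|\beta|\le B-d$. Rules can be concatenated, so we may assume that $30^{k+1}\le l<2\cdot30^{k+1}$. Put $i=\lfloor l/3\rfloor\ge10\cdot30^k$.

*Step 1: a random tent.* Let $T_0=0$ and

$$T_{j+1}=\begin{cases}\Phi_j(T_j)+d,&j<i,\\ (\Phi_j(T_j)-d)^+,&j\ge i.\end{cases}$$

Let $i'$ be the first $j>i$ with $T_j=0$. The sequence stays at zero from then on. Put

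$$\xi_j=\sum_{j'<j}Z_{j'}(T_{j'}),\qquad \xi^*=\max_{j\le l}|\xi_j|.$$

The sequence $\xi$ is a martingale and $\mathrm ET_j\le di$, so $\mathrm E(\xi^*)^2\le4dl^2$. The event $G=\{\xi^*\le di/8\}$ therefore has probability at least $1-C/d$.

For $j<i'$ we have $T_j=d\min(j,2i-j)+\xi_j$. On $G$ it follows that

$$|i'-2i|\le\xi^*/d+1,\qquad \max_jT_j\le\tfrac98di,\qquad \min_{i/2\le j\le i}T_j\ge\tfrac38di. \tag{16}$$

In particular, on $G$ the tent lies above the rectangle with columns $i/2\le j<i$ and heights $(di/8,di/4]$. The total noise in this rectangle is

$$Q=\sum_{i/2\le j<i}\big[Z_j(di/4)-Z_j(di/8)\big].$$

It has the law of $Z_0(v)$ for some $v\ge cdl^2$. Comparing its second and fourth moments gives $\mathrm EQ^-\ge cl\sqrt d$.

*Step 2: the new rule.* There are three cases.

1. If $Q\ge0$, use the rule from stage $k$ on $[0,l]$ with drift $\beta$.
2. If $Q<0$ and $G$ occurs, use $r=T+r'$. Here $r'$ consists of the rules from stage $k$, applied to the noise above $T$, on $[0,i]$, $[i,i'-1]$ and $[i',l]$. Their drifts are $\beta+d$, $\beta-d$ and $\beta$, respectively.
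3. Otherwise use $r=0$.

By (16), the three intervals in case 2 have length at least $30^k$. In the omitted column $j=i'-1$, the quantity $\beta+r_{j+1}-\Phi_j(r_j)$ lies in $[\beta-d,\beta]$. Whether $G$ occurs can be decided from the noise up to height $9di/8$, by following $T$ until $|\xi_j|$ first exceeds $di/8$. Finally, $9di/8+30^kd\le30^{k+1}d$. So this is a rule of the required height and drift.

*Step 3: the gain of the tent.* Let $\xi'$ be the sum $\xi_l$ with all increments inside the rectangle removed. It is a martingale sum in the filtration in which the noise in the rectangle is revealed first. Thus $\mathrm E[\xi'\mid Q]=0$ and $\mathrm E(\xi')^2\le dl^2$. On $G$ we have $\xi_l=\xi'+Q$. Therefore

$$\mathrm E[-\xi_l;\,Q<0,\,G]\ge\mathrm EQ^--\|\xi'+Q\|_2\,\mathrm P(G^c)^{1/2}\ge c_1l\sqrt d \tag{17}$$

for an absolute $c_1>0$, once $p_0$ is large.

*Step 4: the inherited gain.* In case 1 the old rule uses only noise below the rectangle, so it is independent of $Q$. The event in case 2, and $i'$ on that event, are determined by the noise below $T$. By the branching property, the conditional expected gain of $r'$ is at least $c_0k\sqrt d\,\Psi$, where

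$$\Psi=i\psi(\beta+d)+(i'-1-i)\psi(\beta-d)+(l-i')\psi(\beta).$$

The second difference of $\psi$ with step $d$ is $-2/p^2$, and its first differences are at most $2/p$ in absolute value. By (16),

$$\Psi\ge l\psi(\beta)-\frac{2i}{p^2}-\frac2p\Big(\frac{\xi^*}d+2\Big)-1.$$

Case 3 has probability at most $C/d$. The total inherited expected gain is therefore at least

$$c_0k\sqrt d\,\Big[l\psi(\beta)-C\Big(\frac ld+\frac l{p^2}+\frac l{p\sqrt d}+1\Big)\Big]\ge c_0k\psi(\beta)l\sqrt d-C'c_0l\sqrt d.$$

Here we used $k\le p^2\le d$ and $k\le l$. Add (17) and choose $c_0=c_1/(C'+1)$ to complete the induction. □

We now turn these rules into curves.

**Theorem 4.2.** *Fix $a'\in(0,a]$ and integers $m=m_t\to\infty$. W.h.p. there is a nondecreasing step function $g$ on $[0,t]$ that runs through the levels $0,a'/m,\dots,a'$, collects local time at least $t/(4m)$ at each of them except $0$, and satisfies*

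$$\Lambda_t(g)\ge\ell_t(a')+c\sqrt t\,\min(\log m,\,t^{2/3})^{3/4}.$$

*Proof.* Put $\varepsilon=a'/m$ and $B=t/(8a')$. Let $p$ be the largest integer with $p^3\le B$ and $30^{3p^2}\le m$. Then $p\to\infty$ and $p^2\ge c\min(\log m,t^{2/3})$.

Count local times from the first visit $s_1$ of $Y$ to $0$, so that lemma 2.4 applies with all $e_j=0$. Define

$$w_0=0,\qquad w_{j+1}=\Phi_j(w_j)+2B.$$

The variable $w_m$ has mean $2Bm$ and variance at most $2Bm^2$. Hence $2\varepsilon w_m=t/2+O_{\mathrm P}(\sqrt t)$.

Put $l=30^{p^2}$. In each of $\lfloor m/l\rfloor$ consecutive groups of $l$ columns, apply lemma 4.1 to the noise above $w$, with $k=p^2$ and $\beta=0$. Extend the resulting sequence $r$ by zero up to $m$.

The gains of the groups are independent and identically distributed, with mean at least $c_0p^2l\sqrt d$. Each is bounded in absolute value by a sum of $l$ variables distributed as $\sup_{v\le dl}|Z_0(v)|$. By Doob's inequality, each has second moment at most $8dl^3$. There are at least $l^2$ groups. By Chebyshev's inequality, with probability at least $1-C/l$ the total gain $\Gamma$ satisfies

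$$\Gamma\ge cmp^{3/2}\sqrt B.$$

Put $u=w+r$. The numbers $\lambda_{j+1}=u_{j+1}-\Phi_j(u_j)$, $j<m$, lie in $[B,3B]$ and have sum $2Bm+\Gamma$. Put $s_{j+1}=\tau_j(u_j)$ for $0\le j\le m$. These times increase, because

$$U_{j+1}(s_{j+1})=\Phi_j(u_j)<u_{j+1}.$$

Since $u_m=w_m$, lemma 2.2 gives $s_{m+1}<t$ w.h.p.

Let $g=0$ before $s_1$, let $g=j\varepsilon$ on $[s_j,s_{j+1})$, and let $g=a'$ after $s_{m+1}$. On $[s_j,s_{j+1})$ it collects local time $2\varepsilon\lambda_j\ge t/(4m)$. Finally,

$$\Lambda_t(g)=\tfrac t2+2\varepsilon\Gamma+\ell_{[s_1,t]}(a')-2\varepsilon w_m=\ell_t(a')+2\varepsilon\Gamma+O_{\mathrm P}(\sqrt t).$$

As $2\varepsilon\Gamma\ge cp^{3/2}\sqrt t$ and $p\to\infty$, the theorem follows. □

## 5 Convergence of local time along curves

The bounds of sections 3 and 4 have the same order. For Lipschitz curves, it remains to smooth the staircase of theorem 4.2 without losing its excess local time.

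**Theorem 5.1.** *We have $\Delta_t(\mathcal L)\to0$ in probability. Under (3),*

$$\Delta_t(\mathcal L)\asymp t^{-1/2}(\log t)^{3/4}.$$

*Proof.* Convergence and the upper bound follow from theorem 3.2 and lemma 2.2.

For the lower bound, take a power of two $m$ with $t^{1/4}\le m<2t^{1/4}$. Let $g$ be given by theorem 4.2, and put $\varepsilon=a'/m$. Since $R_t=O_{\mathrm P}(\sqrt t)$, w.h.p. each step of $g$ above level $0$ lasts at least $t/(5m)$.

Divide $[0,t]$ into $m$ equal intervals. The function $g$ has at most six jumps in each of them. Let $\tilde g$ interpolate $g$ linearly between the division points, and put $f(u)=S^{-1}(\tilde g(tu))$. The slope of $\tilde g$ is at most $6a'/t$, so $f\in\mathcal L$ if the fixed number $a'$ is small enough. With $n$ as in lemma 3.1, put $\tilde g_n(s)=S(f_n(s/t))$.

Let $I$ be one of the $m$ intervals, and let $y$ be the value of $g$ at its left endpoint. Then

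$$|\Lambda_I(g)-\ell_I(y)|\le7H_I\varphi(6\varepsilon).$$

By lemma 2.1, the sum of these bounds over $I$ is $O_{\mathrm P}(\sqrt{t\log t})$.

The restriction of $\tilde g_n$ to $I$ is one of at most $7(m+1)$ deterministic functions. For each of them, (5) and summation by parts express $\Lambda_I(\tilde g_n)-\ell_I(y)$ as a stochastic integral plus a term bounded by $C\varepsilon$. The quadratic variation of the integral is at most $C\varepsilon(t/m+2R_t)$, which is at most $Ct/m^2$ w.h.p. By (6) and a union bound, w.h.p. all these differences, on all the intervals, are at most $C\sqrt{t\log t}/m$ in absolute value.

It follows that $\Lambda_t(\tilde g_n)-\Lambda_t(g)=O_{\mathrm P}(\sqrt{t\log t})$. Hence w.h.p.

$$\mathcal E(\tilde g_n)\ge c\sqrt t(\log t)^{3/4}.$$

Stopping $f$ at a multiple of $2^{-n}$ keeps it in $\mathcal L$ and commutes with the map $f\mapsto f_n$. Lemmas 2.3 and 3.1 now give the lower bound. □

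For monotone curves the error keeps growing with the number of steps, far beyond polynomial size.

**Theorem 5.2.** *Let $N_t$ be positive integers.*

*(i) We have $\Delta_t(\mathcal M_{N_t})\to0$ in probability if and only if $\log N_t=o(t^{2/3})$.*

*(ii) Suppose that (3) holds, that $\log t=O(\log N_t)$ and that $\log N_t=O(t^{2/3})$. Then*

$$\Delta_t(\mathcal M_{N_t})\asymp t^{-1/2}(\log N_t)^{3/4}.$$

*Proof.* Sufficiency in (i) and the upper bound in (ii) follow from theorem 3.4 and lemma 2.2.

Along any sequence of times on which $N_t\to\infty$, apply theorem 4.2 with $a'=a$ and $m=N_t-1$. The class $\mathcal M_{N_t}$ is closed under stopping. So lemma 2.3 gives, w.h.p.,

$$\Delta_t(\mathcal M_{N_t})\ge c\min\big(1,\ t^{-1/2}(\log N_t)^{3/4}\big)-CR_t/t.$$

This proves the lower bound in (ii). If $\log N_t$ is not $o(t^{2/3})$, the first term stays bounded away from zero along a sequence of times, while $R_t/t\to0$ in probability. This proves necessity in (i). □

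## 6 Application to kernel estimators

Let $K$ be a Lipschitz probability density with compact support, and let $h_t>0$ tend to zero. Let $\mathcal M$ be the class of all monotone functions $[0,1]\to[-A,A]$. For the estimator (1), write

$$\hat\Delta_t(\mathcal F)=\sup_{f\in\mathcal F}|\hat\pi_t[f]-\pi[f]|.$$

**Theorem 6.1.** *(i) We always have $\hat\Delta_t(\mathcal L)\to0$ in probability. Under (3), w.h.p.*

$$\hat\Delta_t(\mathcal L)\le C\big(h_t+t^{-1/2}(\log t)^{3/4}\big).$$

*(ii) We have $\hat\Delta_t(\mathcal M)\to0$ in probability if and only if $\log(1/h_t)=o(t^{2/3})$.*

*(iii) Suppose that (3) holds, that $h_t\le t^{-1/2}$ and that $\log(1/h_t)=O(t^{2/3})$. Then*

$$\hat\Delta_t(\mathcal M)\asymp t^{-1/2}\big(\log(1/h_t)\big)^{3/4}.$$

*Proof.* Write $h=h_t$. A prime indicates that $A$ is replaced by $A+1$. For step functions, (4) gives

$$\hat\pi_t[f]=\int K(z)\,\pi_t[f+hz]\,dz. \tag{18}$$

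By lemma 3.1 this extends to $f\in\mathcal L$. On the support of $K$ we have $|\pi[f+hz]-\pi[f]|\le Ch$. Hence $\hat\Delta_t(\mathcal L)\le\Delta_t(\mathcal L')+Ch$ for large $t$, and (i) follows from theorem 5.1.

Apart from finitely many points, each $f\in\mathcal M$ is within $h^2/t$ of a monotone step function with at most $N=\lceil Ct/h^2\rceil$ steps. Since $K$ is Lipschitz, this replacement changes $\hat\pi_t[f]$ by at most $C/t$. Thus

$$\hat\Delta_t(\mathcal M)\le\Delta_t(\mathcal M_N')+C(h+1/t). \tag{19}$$

In the other direction, let $N_0=\lfloor h^{-1/3}\rfloor$ and $f\in\mathcal M_{N_0}$. The density $\pi$ is positive and locally Lipschitz. For $z$ in the support of $K$, it follows that

$$|\pi_t[f+hz]-\pi_t[f]|\le Ch\,\pi_t[f]+CN_0\varphi(h)H'_{[0,t]}/t.$$

The last term is $o_{\mathrm P}(t^{-1/2})$ by lemma 2.1, since $N_0\varphi(h)\to0$. By (18),

$$\hat\Delta_t(\mathcal M)\ge(1-Ch)\,\Delta_t(\mathcal M_{N_0})-Ch-o_{\mathrm P}(t^{-1/2}). \tag{20}$$

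Now $\log N=O(\log t+\log(1/h))$ and $\log N_0\sim\frac13\log(1/h)$. Parts (ii) and (iii) follow from (19), (20) and theorem 5.2. □
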